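# Robust data-driven predictive control with horizon-independent noise tolerance and a near-maximal region of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient data-driven predictive control (eDDPC) scheme of Alsalti, Barkey, Lopez and Müller needs an amount of data that is independent of the prediction horizon, but the noise level covered by its stability theorem tends to zero as the horizon grows. We remove this dependence for controllable linear systems of known order with bounded output noise and sufficiently exciting data. Only the offline construction of the predictor is changed. Under polyhedral input constraints, we prove exponential input-to-state stability on every sublevel set of the nominal Lyapunov function, with a noise threshold, decay rate and gain that do not depend on the horizon. The result covers the one-step implementation and needs no constraint qualification. For compact convex input-output constraints, we add a tightening and a residual bound. With small noise level $\bar\varepsilon$ and a horizon of order $\log(1/\bar\varepsilon)$, the constraints then hold and, within any prescribed ball of initial conditions, the region of attraction contains the maximal controlled invariant set scaled by $1-O(\bar\varepsilon)$. An example shows that no controller can improve this order in general.

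**Keywords:** Data-driven predictive control, behavioral approach, input-to-state stability, region of attraction.

## 1 Introduction

Data-driven predictive control (DDPC) predicts the response of an unknown plant from recorded trajectories, usually by means of the fundamental lemma [2]. Closed-loop guarantees for noisy data were first obtained in [3], for a scheme with terminal equality constraints that applies $n$ inputs per optimization, where $n$ is the system order. A shorter analysis based on inherent robustness was given in [4]. It also applies $n$ inputs, and it assumes the linear independence constraint qualification (LICQ), whose relaxation is left open there. One-step schemes have been analyzed for sufficiently long horizons without terminal constraints [5] and, recently, with a terminal cost and terminal set designed from data [6]. State and output constraints are treated by tightening in [7,8,9]. All of these schemes need excitation of an order that grows with the prediction horizon $L$.

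The eDDPC scheme of Alsalti et al. [1] avoids this requirement. Following [10], it builds a long predictor from the left kernel of a shallow Hankel matrix. The main theorem of [1] gives practical exponential stability of the $n$-step implementation under LICQ and input constraints. For fixed data, however, its hypotheses restrict the noise level to $O(L^{-1/2})$, and for some kernel bases to $O(2^{-L})$; see Remark 1. Long horizons are certified only for increasingly accurate data.

In model-based control, mismatch thresholds that are uniform in the horizon were recently proved by Moldenhauer et al. [11]. They consider nonlinear plants with exact state measurements, without state or terminal constraints. It is also known that a mismatch vanishing at the origin need not cause an offset [11,12,13]. To our knowledge, no horizon-independent guarantee is available for DDPC with noisy input-output measurements, and the loss in its region of attraction has not been quantified sharply.

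*Contributions:* First, we construct a predictor from the same short data as in [1], with an error bounded independently of $L$ (Theorem 1). Second, we strengthen the stability theorem of [1] without changing the online problem (Theorem 2). The noise threshold becomes independent of $L$, any number of inputs from $1$ to $n$ may be applied, LICQ is dropped, and the dependence on the noise is explicit. Third, for compact convex constraints, we show that a tightened scheme satisfies input and output constraints while giving up only an $O(\bar\varepsilon)$ fraction of the largest possible region of attraction, on bounded sets of initial conditions (Theorem 3). Finally, we give lower bounds that match these orders. As in [1], the constants depend on the unknown plant, and we do not compute them from data.

Section 2 collects background, and Section 3 treats the nominal problem. The predictor is analyzed in Section 4 and the closed loop in Section 5. Section 6 contains the lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

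*Notation:* We write $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual vector norms and their induced norms, $\|x\|_W^2=x^\top Wx$, and $s_i(\cdot)$ for the $i$-th largest singular value. A finite sequence is identified with its stacked vector, and $w_{[i,j]}$ is a window of it. The Hankel matrix $\mathscr H_d(w)$ has all length-$d$ windows of $w$ as columns. The letter $c$ denotes positive constants that may change from line to line. They never depend on the horizon, the data length, the noise, or the tuning parameters $\nu,\gamma,\kappa,\eta,\bar\sigma$ introduced below.

## 2 Preliminaries

### 2.1 System and data

The plant is a controllable linear time-invariant behavior $\mathscr B$ of known order $n\ge1$ and lag $\ell\le n$. It has an unknown controllable and observable realization

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$

with $w_k=(u_k,y_k)\in\mathbb R^{q}$ and $q=m+p$. Its trajectories of length $N\ge\ell$ form a subspace $\mathscr B|_N$ of dimension $mN+n$. Such a trajectory determines its state sequence linearly. In particular, two trajectories that overlap in $n$ samples can be concatenated.

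An offline trajectory $w^{\rm d}\in\mathscr B|_T$ and the online trajectory $w^{\rm on}_t$, $t\ge-n$, are measured as $\tilde w^{\rm d}=w^{\rm d}+\epsilon^{\rm d}$ and $\tilde w^{\rm on}=w^{\rm on}+\epsilon$. The noise acts on the outputs, and throughout the paper $\|\epsilon_k^{\rm d}\|_\infty,\|\epsilon_k\|_\infty\le\bar\varepsilon$. The extended state is $\xi_t=w^{\rm on}_{[t-n,t-1]}\in\mathscr B|_n$, and $\tilde\xi_t$ is its measurement.

**Assumption 1.** For some $d\ge\ell+1$ and $\varsigma>0$, we have $s_{md+n}(\mathscr H_d(w^{\rm d}))\ge\varsigma\sqrt{T-d+1}$.

This is the rank condition of [1], with the excitation level given a name. It holds for some $\varsigma$ whenever the input is persistently exciting of order $d+n$ [2].

### 2.2 An error bound for polyhedra

The following result takes the place of LICQ.

**Lemma 1** (Hoffman [14]). *For matrices $H_1,H_2$ there is $c_H>0$ with the following property. Whenever $\mathcal P=\{z:H_1z\le b_1,\ H_2z=b_2\}$ is nonempty, every $z$ satisfies*
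$$\operatorname{dist}(z,\mathcal P)\le c_H\big(\|\max\{H_1z-b_1,0\}\|+\|H_2z-b_2\|\big).$$

## 3 The nominal eDDPC problem

We regulate the plant to the origin. Let $W\succ0$, let $\mathbb W\subseteq\mathbb R^q$ be closed and convex with $0\in\operatorname{int}\mathbb W$, and let $L\ge2n$ and $N=L+n$. Predicted sequences are indexed by $-n,\dots,L-1$. We write

$$w^-=w_{[-n,-1]},\qquad \langle v,w\rangle_W=\sum_{k=0}^{L-1}v_k^\top Ww_k,\qquad |w|_W^2=\langle w,w\rangle_W .$$

Let $\Pi$ be the orthogonal projector onto $\mathscr B|_N$, and let $M=I-\Pi$. For $\xi\in\mathscr B|_n$, put

$$\mathcal T(\xi)=\{v\in\mathscr B|_N:\ v^-=\xi,\ v_{[L-n,L-1]}=0\}.$$

The nominal problem of [1] has the value

$$J_L^*(\xi)=\min\{|v|_W^2:\ v\in\mathcal T(\xi),\ v_k\in\mathbb W\text{ for }k\ge0\},\tag{2}$$

which is $+\infty$ if the problem is infeasible. Let $\mathsf S$ shift a sequence one step to the left and append a zero. If $v\in\mathcal T(\xi)$, then $\mathsf S^\nu v\in\mathcal T(v_{[\nu-n,\nu-1]})$ for $1\le\nu\le n$.

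Simulating the plant with approximate inputs can amplify errors exponentially in $L$. The next lemma instead corrects an approximate trajectory by a projection and two short deadbeat maneuvers.

**Lemma 2.** *The following hold with $c$ depending only on $\mathscr B$.*

*(i) There is a linear map $Z$ with $Z\xi\in\mathcal T(\xi)$, $(Z\xi)_k=0$ for $k\ge n$, and $\|Z\xi\|\le c\|\xi\|$.*

*(ii) If $\xi\in\mathscr B|_n$ and $w_{[L-n,L-1]}=0$, then some $v\in\mathcal T(\xi)$ satisfies*
$$\|v-w\|_i\le c\big(\|Mw\|_i+\|w^--\xi\|\big)\quad\text{for both }i=2\text{ and }i=\infty.\tag{3}$$

*(iii) Let $v\in\mathscr B|_N$ and $1\le\nu\le n$. If the inputs of $w_{[0,\nu-1]}$ are applied to the plant from time $t$, then*
$$\|w^{\rm on}_{[t-n,t+\nu-1]}-v_{[-n,\nu-1]}\|\le c\big(\|\xi_t-v^-\|+\|(w-v)_{[0,n-1]}\|\big).\tag{4}$$

*Proof.* For (i), steer the state to zero in $n$ steps with the input of least norm. Reachability likewise gives a linear map $Y$, bounded independently of $L$, such that $Y\zeta\in\mathscr B|_N$ vanishes before time $L-2n$ and ends with $\zeta\in\mathscr B|_n$. For (ii), take
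$$v=\Pi w+Z\big(\xi-w^-+(Mw)^-\big)+Y\big((Mw)_{[L-n,L-1]}\big).$$
The two arguments equal $\xi-(\Pi w)^-$ and $-(\Pi w)_{[L-n,L-1]}$. They therefore lie in $\mathscr B|_n$, and $v\in\mathcal T(\xi)$. Their length is fixed, which gives (3). In (iii), the difference on the left is a trajectory of length at most $2n$. It depends linearly on its first $n$ samples and its remaining inputs. ∎

## 4 Horizon-independent uncertainty quantification

Let $\widehat{\mathscr H}$ be a matrix of rank at most $md+n$ that is at least as close to $\mathscr H_d(\tilde w^{\rm d})$, in the Frobenius norm, as $\mathscr H_d(w^{\rm d})$ is. The truncated singular value decomposition has this property. So does a globally optimal Hankel-structured approximation in that norm.

The predictor in [1] is the null space of a matrix built from shifts of $p$ selected annihilators. We shift all the annihilators and take an approximate null space.

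**Algorithm 1** (offline, for $N\ge d$).

1. Compute $\hat R_d$, whose rows are an orthonormal basis of the left kernel of $\widehat{\mathscr H}$.
2. With $E_0,\dots,E_{N-d}$ selecting the consecutive length-$d$ windows of a sequence, form
$$\hat G=\frac1d\sum_{j=0}^{N-d}E_j^\top\hat R_d^\top\hat R_dE_j.\tag{5}$$
3. Return $\hat P$, whose columns are orthonormal eigenvectors for the $mN+n$ smallest eigenvalues of $\hat G$.

Set $\hat\Pi=\hat P\hat P^\top$ and $\hat M=I-\hat\Pi$. Then $\|\hat\Pi-\Pi\|$ is the gap between the estimated and true restricted behaviors [15].

**Theorem 1.** *There are $a\in(0,1]$ and $c>0$, depending only on $\mathscr B$ and $d$, with the following property. If Assumption 1 holds and $\bar\varepsilon\le a\varsigma/(8\sqrt{pd})$, then for every $N\ge d$,*
$$\|\hat\Pi-\Pi\|\le\frac{8\sqrt{pd}}{a\varsigma}\,\bar\varepsilon,\qquad\|\hat\Pi-\Pi\|_\infty\le\frac c\varsigma\,\bar\varepsilon.\tag{6}$$

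*Proof.* See Appendix A. ∎

**Remark 1.** Let $\Gamma$ be the matrix of shifted annihilators in [1], built from an orthonormal kernel basis. For fixed data, the condition imposed in [1, Sec. 4] forces $\bar\varepsilon=O(s_{\min}(\Gamma)/\sqrt L)$, and $s_{\min}(\Gamma)\le\sqrt d$. This singular value can be exponentially small. Take $m=p=1$, $d=n+2$ and a minimal kernel polynomial $r(z)$, and let the shifted row be proportional to $(z-2)r(z)$. Choose $w$ whose residual under $r$ is $1,2,4,\dots$. Then $\|\Gamma w\|$ is independent of $L$, while $\operatorname{dist}(w,\mathscr B|_N)\ge2^L/c$. Hence $s_{\min}(\Gamma)=O(2^{-L})$. The matrix (5) does not depend on the choice of basis.

## 5 Robust eDDPC

### 5.1 The scheme

At the update times $t=0,\nu,2\nu,\dots$, where $\nu\in\{1,\dots,n\}$ is fixed, the controller solves

$$\begin{aligned}\min_{\hat w,\beta,\sigma}\quad&|\hat w|_W^2+\gamma\|\beta\|^2+\kappa\|\sigma\|^2\\ \text{s.t.}\quad&\hat w+\sigma=\hat P\beta,\qquad \hat w^-=\tilde\xi_t,\qquad\hat w_{[L-n,L-1]}=0,\\&\hat w_k\in\mathbb W,\quad k=0,\dots,L-1,\end{aligned}\tag{7}$$

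and applies the inputs of $\hat w_{[0,\nu-1]}$. Here $\gamma\in[0,1]$ and $\kappa>0$. This is the online problem of [1], where $\nu=n$, $\gamma=\lambda_\beta\bar\varepsilon^{\mu_\beta}$ and $\kappa=\lambda_\sigma\bar\varepsilon^{-\mu_\sigma}$. We use only the following property of the predictor.

**Assumption 2.** The columns of $\hat P$ are orthonormal, and $\|\hat\Pi-\Pi\|\le c_P\bar\varepsilon$.

Theorem 1 provides a single $c_P$ for all horizons. The original predictor, with an orthonormal basis and small noise, is also covered under the hypotheses of [1, Sec. 4], with $c_P$ depending on $L$ and $T$. The slack weight and the noise level enter our conditions through

$$\omega=\kappa^{-1}+\kappa\bar\varepsilon^2.\tag{8}$$

### 5.2 Stability guarantees

**Theorem 2.** *Let Assumption 2 hold, and let $\mathbb W=\mathbb U\times\mathbb R^p$ for a convex polyhedron $\mathbb U$ with $0\in\operatorname{int}\mathbb U$. There are $c>0$ and $\rho\in(0,1)$, depending only on $\mathscr B,W,\mathbb U,c_P$, and for each $\bar V>0$ there are $\omega^*,c_V>0$, depending in addition only on $\bar V$, such that the following holds.*

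*Let $L\ge2n$, $1\le\nu\le n$, $\gamma\in[0,1]$, $\omega\le\omega^*$ and $J_L^*(\xi_0)+\|\xi_0\|^2\le\bar V$. Then (7) is feasible at every update time, and for all $t\ge0$,*
$$\|\xi_t\|\le c_V\rho^t\|\xi_0\|+c(1+\kappa\bar\varepsilon)\sum_{k=-n}^{t-1}\rho^{t-k}\|\epsilon_k\|.\tag{9}$$

*Proof.* See Appendix B. Near the origin, we show contraction in a norm whose equivalence constants do not depend on $L$. Away from it, the analysis in [1,4] uses $\nu=n$ to keep $\xi_t$ feasible for (2). We allow $\xi_t$ to leave the nominal feasible set and follow a nearby feasible state instead. The distance between the two may grow, but it needs to be controlled only for a number of steps that is independent of $L$. ∎

The Lyapunov function of [1] is $J_L^*$ plus a positive definite quadratic form. Theorem 2 therefore covers each of its sublevel sets, including points on the boundary of the nominal feasible set.

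**Corollary 1.** *Let Assumption 1 hold, let $\mathbb W$ be as in Theorem 2, and compute $\hat P$ by Algorithm 1. Use the weights of [1] with fixed $\lambda_\beta\ge0$, $\lambda_\sigma,\mu_\beta>0$ and $0<\mu_\sigma<2$. For every $\bar V>0$ there is $\varepsilon^*>0$, depending on the data only through $d$ and $\varsigma$, such that (9) holds for all $0<\bar\varepsilon\le\varepsilon^*$, all $L\ge\max\{2n,d-n\}$, all $1\le\nu\le n$, and all $\xi_0$ with $J_L^*(\xi_0)+\|\xi_0\|^2\le\bar V$. In particular,*
$$\|\xi_t\|\le c_V\rho^t\|\xi_0\|+c\big(\bar\varepsilon+\lambda_\sigma\bar\varepsilon^{2-\mu_\sigma}\big).$$

*Proof.* Both $\gamma$ and $\omega$ tend to zero with $\bar\varepsilon$. Apply Theorems 1 and 2 and sum the geometric series. ∎

For $\mu_\sigma\le1$, the ultimate bound is linear in $\bar\varepsilon$. The weights also need not be adapted to the noise level: the fixed choice $\kappa=2/\omega^*$ satisfies $\omega\le\omega^*$ for all $\bar\varepsilon\le\omega^*/2$. Table 1 compares the two stability results.

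*Table 1. Guarantees for the online problem (7).*

| | Main theorem of [1] | Corollary 1 |
|---|---|---|
| Certified noise level for fixed data | $O(L^{-1/2})$ or smaller | independent of $L$ |
| Inputs applied per update | $n$ | any of $1,\dots,n$ |
| Constraint qualification | LICQ | none |
| Exponents | $\mu_\beta+\mu_\sigma<2$ | $\mu_\sigma<2$ |
| Ultimate bound | unspecified $\mathcal K_\infty$ function | $O(\bar\varepsilon+\bar\varepsilon^{2-\mu_\sigma})$ |
| With offline noise only | practical stability | exponential stability |

### 5.3 Output constraints and region of attraction

Now let $\mathbb W$ be compact. Let $\mathcal X_L=\{\xi:J_L^*(\xi)<\infty\}$, and let $\mathcal V\supseteq\mathcal X_L$ be the set of all $\xi\in\mathscr B|_n$ that have an infinite continuation with values in $\mathbb W$. This is the maximal controlled invariant set. Outside it, no controller can satisfy the constraints, even with an exact model and exact measurements.

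For $\eta\in(0,1/4]$ and $\bar\sigma>0$, replace the last line of (7) by

$$\hat w_k\in(1-\eta_k)\mathbb W,\quad\eta_k=\eta\min\Big\{1,\frac{k+1}{n+1}\Big\},\qquad\|\hat M\hat w\|_\infty\le\bar\sigma.\tag{10}$$

The problem remains convex, and it is a quadratic program when $\mathbb W$ is a polytope. Increasing tightenings are classical [16] and are used for DDPC in [7,8]. The one in (10) stops increasing after $n$ steps, although the predictor is inexact along the entire horizon.

**Theorem 3.** *Let $\mathbb W$ be compact and convex with $0\in\operatorname{int}\mathbb W$. Let Assumption 2 hold together with $\|\hat\Pi-\Pi\|_\infty\le c_P\bar\varepsilon$. For each $R>0$ there are $\bar c,c>0$ and $\rho\in(0,1)$, depending only on $\mathscr B,W,\mathbb W,c_P,R$, such that the following holds. Let $L\ge2n$, $1\le\nu\le n$, $\gamma\in[0,1]$, $\eta\in(0,1/4]$ and*
$$\bar c\,\bar\varepsilon\le\bar\sigma\le\eta/\bar c,\qquad\omega t^*\le1,\qquad\text{where }t^*=\bar c\log(1/\eta).\tag{11}$$
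*Suppose that $\|\xi_0\|\le R$ and that one of the following holds:*

- *$\xi_0\in(1-2\eta)\mathcal X_L$;*
- *$\xi_0\in(1-2\eta)\mathcal V$ and $L\ge t^*$.*

*Then the tightened problem is feasible at every update time, $w_t^{\rm on}\in\mathbb W$ for all $t\ge0$, and*
$$\|\xi_t\|\le c\rho^{\max\{t-t^*,0\}}\|\xi_0\|+c(1+\kappa\bar\varepsilon)\sum_{k=-n}^{t-1}\rho^{t-k}\|\epsilon_k\|.\tag{12}$$

*Proof.* See Appendix C. ∎

Theorem 1 supplies both bounds on the predictor. For all small $\bar\varepsilon>0$, the choice $\bar\sigma=\bar c\bar\varepsilon$, $\eta=\bar c^2\bar\varepsilon$, $\kappa=1/\bar\varepsilon$ satisfies (11). Thus data of fixed length and a horizon of order $\log(1/\bar\varepsilon)$ suffice for every $\xi_0\in(1-2\bar c^2\bar\varepsilon)\mathcal V$ with $\|\xi_0\|\le R$, and the ultimate bound is $O(\bar\varepsilon)$.

## 6 Examples and lower bounds

In this section, a controller is any deterministic rule that computes $u_t$ from $\tilde w^{\rm on}_{[-n,t-1]}$. It may use the exact model. We assume $0<\bar\varepsilon\le1/8$.

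**The region of attraction.** Consider
$$x_{k+1}=3x_k+u_k,\qquad y_k=x_k+u_k,\qquad\mathbb W=[-2,2]\times[-1,1].$$
The constraints imply $|x_k|\le3$. Since $x_{k+1}=2x_k+y_k$, they also imply $|x_{k+1}|-1\ge2(|x_k|-1)$, so they eventually fail if $|x_0|>1$. If $|x_0|\le1$, the input $u=-2x$ satisfies them forever. Hence $\mathcal V$ consists of the windows with $|x_0|\le1$.

From $x_0=1-\delta$, the requirements $y_0\ge-1$ and $x_1\le1$ force $u_0+2\in[\delta,3\delta]$. Take the windows $\xi_0=(0,x_0/3)$ with $\delta=2\bar\varepsilon$ and with $\delta=8\bar\varepsilon$. Their outputs differ by $2\bar\varepsilon$, so they can produce the same measurement. Their input intervals are disjoint. Therefore no controller guarantees the constraints for all $\xi_0\in(1-2\bar\varepsilon)\mathcal V$ with $\|\xi_0\|\le1$.

Admissible trajectories also satisfy $x_t\ge1-2^t\delta$. Both the $O(\bar\varepsilon)$ loss and the logarithmic delay in (12) thus have the best order that holds for all plants.

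**The ultimate bound.** Suppose that $A$ has an eigenvalue of modulus greater than one, and let $u_{[-n,-1]}=0$. For every controller and almost every $x_{-n}$, some admissible noise gives $\limsup_t\|y_t\|_\infty\ge\bar\varepsilon$. The argument is that of Delchamps [17].

Let the noise round each output to a nearest point of $2\bar\varepsilon\mathbb Z^p$. If the limit superior is smaller than $\bar\varepsilon$, the measured outputs are eventually zero. There are countably many such measurement sequences, and each determines the inputs. For given inputs, the initial states with bounded output lie in a translate of $\{x:\sup_t\|CA^tx\|<\infty\}$, which is a proper subspace by observability. The exceptional initial states therefore form a null set. For such plants, the linear ultimate bound in Corollary 1 has the optimal order.

**The slack weight.** Take $x_{k+1}=u_k$, $y_k=(x_k,0)$, $W=I$, $\mathbb U=[-1,1]$, $L\ge3$ and $\gamma=0$. Let $z\in\mathcal T(0)$ be the unit-norm response to $u_0=1/\sqrt2$. Let $f\perp\mathscr B|_N$ be the unit vector of the second output at time $-1$. In an orthonormal basis of $\mathscr B|_N$ containing $z$, replace $z$ by $\sqrt{1-\bar\varepsilon^2}\,z+\bar\varepsilon f$. The resulting $\hat P$ satisfies Assumption 2 with $c_P=1$.

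Let $\xi_0=0$ and $\tilde\xi_0=\bar\varepsilon f^-$. The cost splits over $\operatorname{span}\{f,z\}$ and its orthogonal complement. The solution of (7) is therefore $\bar\varepsilon f+\alpha z$, where $\alpha$ minimizes $\alpha^2+\kappa\bar\varepsilon^2(\sqrt{1-\bar\varepsilon^2}-\alpha)^2$. The applied input is
$$u_0=\sqrt{\frac{1-\bar\varepsilon^2}{2}}\;\frac{\kappa\bar\varepsilon^2}{1+\kappa\bar\varepsilon^2}.$$
Under Assumption 2 alone, the factor $\kappa\bar\varepsilon$ in (9) cannot be dropped. For $\mu_\sigma\ge2$, this excursion from the origin does not even vanish with the noise.

## 7 Conclusions

With a predictor built from all shifted annihilators, eDDPC tolerates a noise level that is independent of the horizon. Under polyhedral input constraints, this holds on each nominal sublevel set, for one-step and multi-step implementations, and without LICQ. Under compact convex constraints, a tightened scheme also protects the outputs, with a loss in the region of attraction that has the optimal worst-case order. Computing the constants from data and allowing an unknown system order remain open.

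## A Proof of Theorem 1

In this appendix, sequences are indexed by $0,\dots,N-1$. Let $\mathscr H=\mathscr H_d(w^{\rm d})$, whose image is $\mathscr B|_d$ by Assumption 1. Let $Q$ be the orthogonal projector onto $(\mathscr B|_d)^\perp$, let $\hat Q=\hat R_d^\top\hat R_d$, and define $G$ by (5) with $Q$ in place of $\hat Q$. Since $\sum_jE_j^\top E_j\preceq dI$, both $G$ and $\hat G$ lie between $0$ and $I$, and $\|\hat G-G\|\le\|\hat Q-Q\|$.

### A.1 A uniform spectral gap

We show that some $a\in(0,1]$, independent of $N$, satisfies
$$w^\top Gw\ge a\operatorname{dist}(w,\mathscr B|_N)^2\quad\text{for all }w.\tag{A.1}$$
Let $v^j=(I-Q)E_jw\in\mathscr B|_d$ have the states $x^j_0,\dots,x^j_{d-1}$. Put $\delta_j=\|QE_jw\|$, so that $\|\delta\|^2=d\,w^\top Gw$. The trajectories $v^j_{[1,d-1]}$ and $v^{j+1}_{[0,d-2]}$ differ by at most $\delta_j+\delta_{j+1}$ and have length at least $\ell$. Hence $\|x_1^j-x_0^{j+1}\|\le c(\delta_j+\delta_{j+1})$.

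For each $k$, let $j=\min\{k,N-d\}$ and define $x_k=x^j_{k-j}$ and $v_k=(u_k,y_k)=v^j_{k-j}$. Then $\|v-w\|\le\|\delta\|$, and
$$x_{k+1}=Ax_k+Bu_k+f_k,\qquad y_k=Cx_k+Du_k,\qquad\|f\|\le c\|\delta\|.$$
Choose $K$ with $(A+BK)^n=0$, and let $z_0=0$ and $z_{k+1}=(A+BK)z_k+f_k$. This is a convolution with $n$ terms, so $\|z\|\le c\|f\|$. The sequence $v_k-(Kz_k,(C+DK)z_k)$ solves (1) with state $x_k-z_k$ and lies within $c\|\delta\|$ of $w$. This proves (A.1).

Since $G$ vanishes on $\mathscr B|_N$, its kernel equals $\mathscr B|_N$, and its other eigenvalues lie in $[a,1]$.

### A.2 The Euclidean bound

Put $\vartheta=2\sqrt{pd}\,\bar\varepsilon/\varsigma\le a/4$. The choice of $\widehat{\mathscr H}$ gives
$$\|\widehat{\mathscr H}-\mathscr H\|\le2\sqrt{pd(T-d+1)}\,\bar\varepsilon\le\vartheta\,s_{md+n}(\mathscr H).$$
In particular, $\widehat{\mathscr H}$ has rank exactly $md+n$. The projectors $Q$ and $\hat Q$ thus have equal rank, and
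$$\|\hat Q-Q\|=\|\hat Q(I-Q)\|=\|\hat Q(\mathscr H-\widehat{\mathscr H})\mathscr H^\dagger\|\le\vartheta.$$
By Weyl's inequality, $\hat G$ has $mN+n$ eigenvalues in $[0,a/4]$, and the others lie in $[3a/4,1]$. Therefore
$$\hat\Pi-\Pi=\frac1{2\pi\mathrm i}\oint_{|z|=a/2}(zI-\hat G)^{-1}(\hat G-G)(zI-G)^{-1}\,dz.\tag{A.2}$$
The two resolvents have norms at most $4/a$ and $2/a$. This gives $\|\hat\Pi-\Pi\|\le4\vartheta/a$, the first bound in (6).

### A.3 The bound in the maximum norm

We use the weighting argument of Combes and Thomas [18]. Define $\alpha>0$ by $2d(\exp(\alpha d)-1)=a/8$. Fix $k_0$, and let $\Omega$ be block diagonal with blocks $\exp(-\alpha|k-k_0|)I_q$. If the blocks of a matrix $X$ vanish for $|j-k|\ge d$, splitting it into its block diagonals gives
$$\|\Omega X\Omega^{-1}-X\|\le(a/8)\|X\|.$$
This applies to $G$, $\hat G$ and $\hat G-G$. After conjugation by $\Omega$, both resolvents in (A.2) therefore have norm at most $8/a$, and the middle factor has norm at most $2\vartheta$. It follows that
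$$\|((\hat\Pi-\Pi)w)_{k_0}\|\le\|\Omega(\hat\Pi-\Pi)w\|\le\frac{64\vartheta}a\|\Omega w\|\le\frac{64\vartheta}a\sqrt{q\coth\alpha}\;\|w\|_\infty.$$
Since $k_0$ was arbitrary, the second bound in (6) follows. ∎

## B Proof of Theorem 2

Sections B.1 and B.2 apply both to (7) and to its tightened version. We take $\omega\le1$, so that $\kappa\ge1$, and write $\underline\lambda=\lambda_{\min}(W)$.

### B.1 Reduction of the online problem

Since $\hat P$ has orthonormal columns,
$$\min_\beta\big(\gamma\|\beta\|^2+\kappa\|\hat P\beta-w\|^2\big)=\gamma'\|w\|^2+\kappa'\|\hat Mw\|^2,$$
where $\gamma'=\gamma\kappa/(\gamma+\kappa)\in[0,1]$ and $\kappa'=\kappa^2/(\gamma+\kappa)\in[\kappa/2,\kappa]$. The past $w^-$ is fixed, so this amounts to replacing $(W,\kappa,\gamma)$ by $(W+\gamma'I,\kappa',0)$.

The replacement multiplies $\omega$ by at most $2$ and $J_L^*$ by at most $1+1/\underline\lambda$. All constants below depend on the weight only through bounds on its eigenvalues. We may therefore assume $\gamma=0$.

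Fix an update time, with state $\xi$ and measurement $\tilde\xi$. Call $w$ a *plan* if $w^-=\tilde\xi$ and $w_{[L-n,L-1]}=0$. The optimal plan $\hat w$ minimizes
$$F(w)=|w|_W^2+\kappa\|\hat Mw\|^2$$
under the inequality constraints, and $F$ is strictly convex on the set of plans. Put $e=\|\tilde\xi-\xi\|\le\sqrt{np}\,\bar\varepsilon$ and $h=\bar\varepsilon+1/\kappa$. Then
$$\kappa h=1+\kappa\bar\varepsilon,\qquad h\le\kappa h^2\le2\omega.\tag{B.1}$$
By (3) and Assumption 2, each plan $w$ has a correction $v\in\mathcal T(\xi)$ with
$$\|v-w\|_i\le c\big(\|\hat Mw\|_i+\bar\varepsilon\|w\|_i+e\big)\tag{B.2}$$
for $i=2$. Under the hypotheses of Theorem 3, the same $v$ also satisfies (B.2) for $i=\infty$.

Finally, let $v^\circ(\xi)$ minimize $|v|_W$ over $\mathcal T(\xi)$, without inequality constraints. It is linear in $\xi$, and $\langle v^\circ(\xi),z\rangle_W=0$ for all $z\in\mathcal T(0)$. Comparison with $Z\xi$ gives $\|v^\circ(\xi)\|\le c\|\xi\|$.

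### B.2 Contraction near the origin

**Lemma 3.** *There are $r_0,\omega_0,c_0,c>0$ and $\rho\in(0,1)$ with the following property. Let $\omega\le\omega_0$ and, for the tightened scheme, let $\bar\sigma\ge c_0\bar\varepsilon$. If $\|\xi_{t_0}\|\le r_0$ at an update time $t_0$, then the scheme remains feasible and, for $t\ge t_0$,*
$$\|\xi_t\|\le c\rho^{t-t_0}\|\xi_{t_0}\|+c\kappa h\sum_{k=t_0-n}^{t-1}\rho^{t-k}\|\epsilon_k\|.$$

*Proof. Step 1: plans of low cost.* Let $\|\xi\|\le1$, $v^\circ=v^\circ(\xi)$ and $b=h\|\xi\|+e$. Let $w^{\rm c}$ be $v^\circ$ with its past replaced by $\tilde\xi$. Then
$$\|\hat Mw^{\rm c}\|\le c(\bar\varepsilon\|\xi\|+e)\le cb.$$
Consider any plan $w$ with $F(w)\le F(w^{\rm c})$, and put $g=\|\hat Mw\|$ and $\Delta=\|w-v^\circ\|$. Its correction satisfies $\|v-w\|\le c(g+b+\bar\varepsilon\Delta)$. Since $v-v^\circ\in\mathcal T(0)$,
$$|w|_W^2=|v^\circ|_W^2+2\langle v^\circ,w-v\rangle_W+|w-v^\circ|_W^2.$$
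Consequently,
$$|w-v^\circ|_W^2+\kappa g^2\le c\kappa b^2+c\|\xi\|(g+b+\bar\varepsilon\Delta).$$
We have $\|\xi\|\le\kappa b$, $\bar\varepsilon\|\xi\|\le b$ and $\Delta^2\le b^2+|w-v^\circ|_W^2/\underline\lambda$. Thus $\Delta^2+\kappa g^2\le c(\kappa b^2+\kappa bg+b\Delta)$, and Young's inequality gives a constant $c_1$ with
$$g\le c_1b,\qquad\Delta\le c_1\sqrt\kappa\,b.\tag{B.3}$$
By (B.1), $\sqrt\kappa\,b\le c\sqrt\omega$. For small $r_1\in(0,1]$ and $\omega_0$, every such plan therefore has $w_k\in\frac12\mathbb W$ for $k\ge0$, provided that $\|\xi\|\le r_1$.

*Step 2: the optimal plan.* We show that, for $\|\xi\|\le r_1$,
$$\|\hat w-v^\circ\|\le c\sqrt\omega\,\|\xi\|+c\kappa he.\tag{B.4}$$
Let $w$ minimize $F$ over all plans, with $g,\Delta,v$ as in Step 1, and let $z=v-v^\circ\in\mathcal T(0)$. Stationarity in the direction $z$, together with $Mz=0$, gives
$$|\langle w,z\rangle_W|=\kappa|(\hat Mw)^\top\hat Mz|\le c_P\kappa\bar\varepsilon g\|z\|.$$
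Since $|z|_W^2=\langle v-w,z\rangle_W+\langle w,z\rangle_W$, we get $\|z\|\le c\|v-w\|+c\kappa\bar\varepsilon g$. Hence $\Delta\le c(g+b+\bar\varepsilon\Delta+\kappa\bar\varepsilon g)$. For small $\omega_0$, the term $\bar\varepsilon\Delta$ can be absorbed, and (B.3) and (B.1) give
$$\Delta\le c\kappa hb\le c\omega\|\xi\|+c\kappa he.$$
If $w$ is feasible, then $\hat w=w$ and (B.4) follows.

By Step 1, $w$ can violate only the residual bound in (10). Choose $c_0\ge2c_1\sqrt{np}$ so large that $w^{\rm c}$ satisfies this bound and is thus feasible. A violation by $w$ implies
$$2c_1e\le\bar\sigma<g\le c_1(h\|\xi\|+e),$$
so $e\le h\|\xi\|$. Applying (B.3) to $\hat w$ now gives $\|\hat w-v^\circ\|\le2c_1\sqrt\kappa\,h\|\xi\|\le c\sqrt\omega\|\xi\|$. This proves (B.4) in both cases.

*Step 3: contraction.* Let $\phi_k=\min\{1,\max\{0,1+k/(n+1)\}\}$, and define
$$\|\xi\|_*^2=\sum_{k=-n}^{L-1}\phi_k\|v_k^\circ(\xi)\|_W^2.$$
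This is a norm on $\mathscr B|_n$, equivalent to the Euclidean norm uniformly in $L$. For $\zeta=v^\circ_{[\nu-n,\nu-1]}$, the candidate $\mathsf S^\nu v^\circ\in\mathcal T(\zeta)$ gives
$$\|\zeta\|_*^2\le\sum_{k=-n}^{L-1}\phi_{k-\nu}\|v^\circ_k\|_W^2\le\|\xi\|_*^2-\frac{\underline\lambda}{n+1}\|\xi\|^2.$$
Combine this with (4) and (B.4). For small $\omega_0$, there is $\rho_1\in(0,1)$, independent of $L$ and $\nu$, such that
$$\|\xi_{t+\nu}\|_*\le\rho_1\|\xi_t\|_*+c\kappa h\|\epsilon_{[t-n,t-1]}\|\quad\text{whenever }\|\xi_t\|\le r_1.$$
The last term is at most $c\omega$. A fixed small $\|\cdot\|_*$-ball inside $\{\|\xi\|\le r_1\}$ is therefore invariant at the update times once $\omega_0$ is small. Choose $r_0$ so that this ball contains $\{\xi\in\mathscr B|_n:\|\xi\|\le r_0\}$. Iterating gives the claim at the update times with $\rho=\rho_1^{1/n}$. The intermediate times follow from (4) and (B.4). ∎

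### B.3 Corrections that respect the input constraints

From now on, $\mathbb W=\mathbb U\times\mathbb R^p$. The next proof splits a long horizon at a time where the trajectory is small. A related truncation is used in [11].

**Lemma 4.** *For each $R>0$ there are $\Lambda,\delta_0>0$, independent of $L\ge2n$, with the following property. Let $J_L^*(\bar\xi)<\infty$, and let $w$ satisfy the input and terminal constraints, with $\|w\|\le R$ and $\delta:=\|Mw\|+\|w^--\bar\xi\|\le\delta_0$. Then some $v$ that is feasible for (2) at $\bar\xi$ satisfies*
$$\|(v-w)_{[0,n-1]}\|\le\Lambda\delta,\qquad|v|_W^2\le|w|_W^2+\Lambda\delta.$$

*Proof.* Constants in this proof may depend on $R$, and $\delta_0\le1$. Choose $r>0$ such that, for every horizon of at least $2n$, the trajectory $v^\circ(\zeta)$ satisfies the input constraints whenever $\|\zeta\|\le r$. Let $i_0=\lceil4R^2/r^2\rceil$.

Suppose first that $L<(i_0+2)n$. The feasible set of (2) is a nonempty polyhedron, and $\bar\xi$ enters only its right-hand side. The sequence $w$ violates only the equalities $Mv=0$ and $v^-=\bar\xi$. Lemma 1, applied to each of these finitely many horizons, gives a feasible $v$ with $\|v-w\|\le c\delta$. Both bounds follow.

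Now let $L\ge(i_0+2)n$. Lemma 2 gives $v'\in\mathcal T(\bar\xi)$ with $\|v'-w\|\le c\delta$. Since $\|w\|\le R$, some $j\in\{n,2n,\dots,i_0n\}$ has $\|w_{[j-n,j-1]}\|\le r/2$. Let $v_{[-n,j-1]}$ be the response from $\bar\xi$ to the inputs of $w$. As $j\le i_0n$, linearity gives $\|(v-v')_{[-n,j-1]}\|\le c\delta$. For small $\delta_0$, the window $\zeta=v_{[j-n,j-1]}$ therefore has norm at most $r$.

Continue $v$ by $v^\circ(\zeta)$ for the horizon $L-j\ge2n$. The result is feasible. For this horizon, $\zeta\mapsto|v^\circ(\zeta)|_W$ is a seminorm bounded by $c\|\zeta\|$. Moreover, the tail of $v'$ is a candidate for the unconstrained problem at $v'_{[j-n,j-1]}$. Hence
$$\Big(\sum_{k\ge j}\|v_k\|_W^2\Big)^{1/2}\le\Big(\sum_{k\ge j}\|v'_k\|_W^2\Big)^{1/2}+c\delta.$$
Squaring and adding the first $j$ stage costs gives $|v|_W^2\le|v'|_W^2+c\delta\le|w|_W^2+c\delta$. The first bound holds because $j\ge n$. ∎

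### B.4 Reaching the neighborhood of the origin

Problem (7) is always feasible, because the plan with $w_k=0$ for $k\ge0$ is admissible.

We claim that for every $i\ge0$ there are $b_i,\omega_i'>0$, depending on $\bar V$ but not on $L$, with the following property. If $\omega\le\omega_i'$, then at time $t=i\nu$ some $\bar\xi_t\in\mathscr B|_n$ satisfies
$$\|\xi_t-\bar\xi_t\|\le b_ih,\qquad J_L^*(\bar\xi_t)+\sum_{k=0}^{t-1}\|w_k^{\rm on}\|_W^2\le\bar V+b_i\omega.\tag{B.5}$$

For $i=0$, take $\bar\xi_0=\xi_0$. Assume (B.5) for some $i$, and let $c'$ denote constants that may depend on $i$ and $\bar V$. For small $\omega$, (B.5) and $\|\xi_0\|^2\le\bar V$ bound both $\xi_t$ and $\bar\xi_t$ in terms of $\bar V$.

Take the minimizer of (2) at $\bar\xi_t$ and replace its past by $\tilde\xi_t$. This gives a feasible plan $w^{\rm c}$ with $\|\hat Mw^{\rm c}\|\le c'h$. With $g=\|\hat M\hat w\|$, optimality yields
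$$|\hat w|_W^2+\kappa g^2\le J_L^*(\bar\xi_t)+c'\kappa h^2.\tag{B.6}$$
For small $\omega$, this bounds $\|\hat w\|$ in terms of $\bar V$ and gives $g\le c'\sqrt\omega$. Lemma 4 then applies to $\hat w$ and $\bar\xi_t$, with $\delta\le g+c'h$. The resulting $v$ satisfies
$$J_L^*(\bar\xi_t)\le|v|_W^2\le|\hat w|_W^2+c'(g+h).\tag{B.7}$$
Insert (B.7) in (B.6), divide by $\kappa$, and use $1/\kappa\le h$. This gives $g^2\le c'(h^2+hg)$, and hence $g\le c'h$. By (B.1), (B.6), (B.7), Lemma 4 and (4),
$$|v|_W^2\le J_L^*(\bar\xi_t)+c'\omega,\qquad\|w^{\rm on}_{[t-n,t+\nu-1]}-v_{[-n,\nu-1]}\|\le c'h.$$
Set $\bar\xi_{t+\nu}=v_{[\nu-n,\nu-1]}$. The shifted trajectory $\mathsf S^\nu v$ is feasible there, so
$$J_L^*(\bar\xi_{t+\nu})\le|v|_W^2-\sum_{k=0}^{\nu-1}\|v_k\|_W^2\le J_L^*(\bar\xi_t)-\sum_{k=0}^{\nu-1}\|w^{\rm on}_{t+k}\|_W^2+c'\omega.$$
This proves (B.5) for $i+1$.

Let $j^*=\lceil(\bar V+1)/(\underline\lambda r_0^2)\rceil$ and $i^*=j^*n$. Choose $\omega^*\le\min\{\omega_0,\omega'_{i^*},1/b_{i^*}\}$. By (B.5), the stage costs before time $i^*\nu$ sum to at most $\bar V+1$. The windows $\xi_{jn\nu}$, $1\le j\le j^*$, are disjoint, so one of them has norm at most $r_0$. Thus Lemma 3 applies from an update time $t_0\le j^*n^2$. Up to that time, $\|\xi_t\|^2\le\bar V+(\bar V+1)/\underline\lambda$.

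If $\|\xi_0\|\le r_0$, Lemma 3 with $t_0=0$ gives (9) directly. Otherwise, the last bound is at most a constant times $\|\xi_0\|^2$, and (9) follows after including the factor $\rho^{-j^*n^2}$ in $c_V$. ∎

## C Proof of Theorem 3

We use the reduction in Section B.1. Constants may now depend on $R$ but not on $\bar c$, which is chosen large at the end. Fix $R'$ such that every window whose samples come from $\xi_0$ or lie in $\mathbb W$ has norm at most $R'$. Let $J^\eta$ be the value of (2) under the constraints $v_k\in(1-\eta_k)\mathbb W$. We repeatedly use that $\mathbb W$ contains a ball and that $\alpha\mathbb W+\alpha'\mathbb W=(\alpha+\alpha')\mathbb W$ for $\alpha,\alpha'\ge0$.

### C.1 The initial cost

We first show that
$$J^\eta(\xi_0)\le J_0:=c\log(1/\eta).\tag{C.1}$$
The geometric convergence of controllable sets behind this estimate is known; see [19,20]. We give a direct argument.

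Extend $Z\xi$ by zeros, and choose $\chi\ge1$ such that $(Z\xi)_k\in\chi\mathbb W$ for $k\ge0$ and $\|\xi\|\le R'$. Suppose that the current window $\xi$ has an infinite continuation $v$ in $\alpha_i\mathbb W$, and put $\mu_i=1-\eta-\alpha_i$. Initially, $\alpha_0=1-2\eta$ and $\mu_0=\eta$. The continuation
$$(1-\mu_i/\chi)v+(\mu_i/\chi)Z\xi$$
lies in $(1-\eta)\mathbb W$ for $n$ steps. Afterwards it lies in $\alpha_{i+1}\mathbb W$, where $\alpha_{i+1}=(1-\mu_i/\chi)\alpha_i$. Follow it for $n$ steps and repeat.

We have $\mu_{i+1}=\mu_i(1+\alpha_i/\chi)$ and $\mu_i<1$. Hence $\alpha_i\le1/(2\chi)$ after at most $c\log(1/\eta)$ rounds. Following the current continuation for another $n$ steps gives a window of norm at most $R'/(2\chi)$. From there, $Z$ reaches zero inside $\frac12\mathbb W$.

We have constructed a continuation in $(1-\eta)\mathbb W$ that vanishes after $c\log(1/\eta)$ steps. If it fits into the horizon together with $n$ terminal zeros, it proves (C.1). This is the case when $L\ge t^*$ and $\bar c$ is large. Otherwise, $L\le c\log(1/\eta)$ and $\xi_0\in(1-2\eta)\mathcal X_L$. A scaled nominal solution then has cost at most $cL$, which again gives (C.1).

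### C.2 Recursive feasibility and constraint satisfaction

Suppose that $J:=J^\eta(\xi_t)<\infty$ and $\|\xi_t\|\le R'$ at an update time. Let $w^{\rm c}$ be the corresponding minimizer with its past replaced by $\tilde\xi_t$. The two bounds on $\hat\Pi-\Pi$ give
$$\|\hat Mw^{\rm c}\|_\infty\le c\bar\varepsilon\le\bar\sigma,\qquad\|\hat Mw^{\rm c}\|\le c\bar\varepsilon\sqrt{1+J}.$$
The online problem is therefore feasible. With $g=\|\hat M\hat w\|$,
$$|\hat w|_W^2+\kappa g^2\le J+c\omega(1+J).$$
In particular, $\|\hat w\|$ and $g$ are at most $c\sqrt{1+J}$. The constraints also give $\|\hat w\|_\infty\le c$. The correction $v\in\mathcal T(\xi_t)$ from (B.2) thus satisfies $\|v-\hat w\|_\infty\le c\bar\sigma$ and
$$\begin{aligned}|v|_W^2&\le|\hat w|_W^2+c\sqrt{1+J}\,\big(g+\bar\varepsilon\sqrt{1+J}\big)\\&\le|\hat w|_W^2+\kappa g^2+ch(1+J)\le J+c\omega(1+J).\end{aligned}\tag{C.2}$$

Hence $v_k\in(1-\eta_k+c_2\bar\sigma)\mathbb W$ for all $k\ge0$ and some constant $c_2$. By (4), the next $\nu$ samples of the plant lie within $c\bar\sigma$ of those of $v$. Since $\eta_k\ge\eta/(n+1)$ and $\bar\sigma\le\eta/\bar c$, they lie in $\mathbb W$ for large $\bar c$.

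To restore the tightening along the whole horizon, let $\tau=2c_2\bar\sigma<1$. As $\eta_k\le1/2$, we have $(1-\tau)v_k\in(1-\eta_k)\mathbb W$ for every $k\ge0$. Define
$$v'=(1-\tau)\mathsf S^\nu v+Z\big(\xi_{t+\nu}-(1-\tau)v_{[\nu-n,\nu-1]}\big)\in\mathcal T(\xi_{t+\nu}).$$
The second term has norm at most $c\bar\sigma$ and vanishes for $k\ge n$. For $0\le k<n$, it is absorbed by the margin $\eta_{k+\nu}-\eta_k\ge\eta/(n+1)$. Therefore $v'_k\in(1-\eta_k)\mathbb W$ for all $k\ge0$.

All samples involved are bounded, and the second term changes only $n$ stage costs. Thus $|v'|_W^2\le|\mathsf S^\nu v|_W^2+c\bar\sigma$. Together with (C.2), this gives
$$J^\eta(\xi_{t+\nu})\le J^\eta(\xi_t)-\sum_{k=0}^{\nu-1}\|w_{t+k}^{\rm on}\|_W^2+c\omega\big(1+J^\eta(\xi_t)\big)+c\bar\sigma.\tag{C.3}$$
Induction from (C.1) proves feasibility and constraint satisfaction for all times.

### C.3 Convergence

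Let $\iota=\min\{1,\underline\lambda r_0^2/2\}/n$. By (11) and (C.1), a large $\bar c$ ensures that the last two terms of (C.3) sum to at most $\iota$ whenever $J^\eta(\xi_t)\le J_0+1$. It also ensures $\omega\le\omega_0$ and $\bar\sigma\ge c_0\bar\varepsilon$.

If $J^\eta(\xi_t)\le J_0$, the value stays at most $J_0+1$ during the next $n$ updates. Summing (C.3) over them gives
$$J^\eta(\xi_{t+n\nu})\le J^\eta(\xi_t)-\underline\lambda\|\xi_{t+n\nu}\|^2+\underline\lambda r_0^2/2.$$
Each such block either ends with $\|\xi_{t+n\nu}\|\le r_0$ or lowers $J^\eta$ by at least $\underline\lambda r_0^2/2$. Hence $\|\xi_{t_0}\|\le r_0$ at some update time $t_0\le c\log(1/\eta)\le t^*$, and Lemma 3 applies from then on.

If $\|\xi_0\|\le r_0$, take $t_0=0$. Otherwise, $\|\xi_t\|\le R'\le(R'/r_0)\|\xi_0\|$ for $t\le t_0$. In both cases, (12) follows. ∎
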